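# Minimal User Populations for Bounded (O(1)) Regret Recommendation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender whose users return repeatedly can have bounded regret if each of its $K$ items is optimal for $d$ users, where $d$ is the feature dimension. Kang and Kumar showed that order $K\ln K$ users make this likely when the users' favourite items are independent and uniform. We determine how far this guarantee can go when favourites are generated by the linear reward model itself, from i.i.d. user and item features. Optimized over all feature distributions, the required number of users is $\Theta(K^{3/2})$ for $d=2$, $K^{5/4}$ up to a factor $O(\ln^{3/4}K)$ for $d=3$, and $\Theta(K\ln K)$ for $d=4$. For $d\ge5$ we determine it up to $o(K)$. The polynomial lower bounds hold even for hand-picked users. For features uniform on the sphere, as in Kang and Kumar's simulation, the requirement is $\Theta(K^{1+1/d})$.

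## I. Introduction

On a personalization platform, an item that is a poor choice for one user may be the best choice for another. The second user then supplies data about the item at no cost. In disjoint linear contextual bandits this effect can make regret bounded in time. For users in general position, it does so exactly when each arm is optimal for at least $d$ users [2]–[4].

A platform cannot check this condition before exploring. Kang and Kumar [1, Section III-C] therefore proposed a checkable substitute: for fixed $d$, have order $K\ln K$ users for $K$ arms. Their theorem assumes that the users' optimal arms are independent and uniformly distributed. Three questions remain.

*Question (1):* With randomly drawn item features, each user's optimal arm is uniform, but different users face the same catalogue. Does the guarantee survive this dependence?

*Question (2):* If not, can a better feature distribution, or careful recruitment of users, restore it?

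*Question (3):* What is the smallest population that suffices under the most favourable distribution?

We obtain the following answers.

- For Question (1), the guarantee does not extend to the simulation model of [1]. That model needs $\Theta(K^{1+1/d})$ users in every dimension $d\ge2$.
- For Question (2), it can be restored if and only if $d\ge4$. For every item distribution and every set of users chosen before the items are drawn, $\Omega(K^{3/2})$ users are needed when $d=2$, and $\Omega(K^{5/4})$ when $d=3$.
- For Question (3), both exponents are attained. From $d=5$ on, one fixed model attains the coupon-collector limit law, which no model with i.i.d. users can beat.

Section II collects background, and Section III states the model and the main theorem. Sections IV and V give the lower bounds and the constructions, and Section VI treats the sphere. Conclusions and related works follow. Longer proofs are in Section IX.

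## II. Preliminaries

### A. The condition for bounded regret

**Rewards model.** There are $n$ users and $K\ge2$ arms. User $j$ has a feature vector $x_j\in\mathbb R^d$, and arm $m$ has an unknown parameter $\beta_m\in\mathbb R^d$. A pull returns $x_j\cdot\beta_m$ plus independent standard Gaussian noise. The recommender knows the $x_j$ and sees all rewards. It can therefore compute synthetic control coefficients itself, so our lower bounds also cover recommenders that receive only those coefficients.

**User arrivals.** Arrivals are i.i.d. from a distribution of full support on the users. Let $R(T)$ be the total expected regret after $T$ arrivals. A policy is *consistent* if $R(T)=o(T^a)$ for every $a>0$ and every choice of arm parameters. Let $A_m$ be the set of users whose optimal arm is $m$.

**Lemma 1** ([2], [3], [4, Appendix C]). *Suppose that $n\ge d$, any $d$ user vectors are linearly independent, and each user has a unique optimal arm. If $|A_m|\ge d$ for all $m$, some consistent policy has $\sup_T R(T)<\infty$. Otherwise every consistent policy has $R(T)=\Omega(\ln T)$.*

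### B. Coupon collecting

**Lemma 2** (Erdős and Rényi [5]). *Fix $d\ge1$ and $\gamma\in\mathbb R$, and draw*
$$n=K\ln K+(d-1)K\ln\ln K+\gamma K+o(K)\tag{1}$$
*independent uniform labels from $\{1,\dots,K\}$. The probability that every label appears at least $d$ times tends to $\exp(-e^{-\gamma}/(d-1)!)$.*

## III. The main model

### A. Population models

**Definition 1.** A *population model* is a pair $(\nu,\rho)$ of probability measures on $\mathbb R^d$ such that $\nu$ vanishes on every hyperplane through the origin and $\rho$ has no atoms. User vectors are drawn from $\nu$ and arm vectors from $\rho$, all independently.

These conditions exclude ties and linear dependencies almost surely. By Lemma 1, bounded regret is achievable exactly on the event
$$\mathcal B=\{|A_m|\ge d\text{ for all }m\}.$$
Let $n_d^*(K)$ be the least $n$ for which some population model has $P(\mathcal B)\ge1/2$. The model may depend on $K$. We take $d\ge2$, since for $d=1$ at most two arms are ever optimal. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

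The *share* of arm $m$ is the random variable
$$\omega_m=\nu\{x:\ x\cdot\beta_m>x\cdot\beta_l\text{ for all }l\ne m\}.$$
Given the arms, the counts $|A_m|$ are multinomial with these probabilities. Markov's inequality applied to $2^{-|A_m|}$ gives
$$P(|A_m|<d\mid\text{arms})\le 2^d e^{-n\omega_m/2}.\tag{2}$$
Symmetry always gives $E\omega_m=1/K$. The hypothesis in [1] corresponds to $\omega_m=1/K$ exactly.

### B. The smallest sufficient population

**Theorem 3.** *As $K\to\infty$:*

1. $n_2^*(K)=\Theta(K^{3/2})$.
2. $cK^{5/4}\le n_3^*(K)\le CK^{5/4}\ln^{3/4}K$.
3. $n_4^*(K)=\Theta(K\ln K)$.
4. *For fixed $d\ge5$,*
$$n_d^*(K)=K\ln K+(d-1)K\ln\ln K-K\ln\big((d-1)!\,\ln2\big)+o(K).$$

The lower bounds follow from Propositions 1 and 2 with Lemma 2. The upper bounds follow from Theorem 6 for $d=2$, and from Propositions 3–5 for $d\ge3$.

## IV. Lower bounds

Say that a set $X$ of user vectors *serves* a finite list $Q$ of arms if each member of $Q$ is the unique maximizer over $Q$ of $x\cdot\beta$ for some $x\in X$. If $X$ serves a list, it serves every sublist. The main geometric step shows that, in low dimension, an excess of arms over users is already visible in a small sublist.

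**Lemma 4.** *Let $|X|\le n$, let $P$ be a finite list of points in $\mathbb R^d$, and let $C_0=4\cdot10^5$. Then $|P|\le C_0n$ in each of the following cases.*

*(a) $d=2$, and for some point $o$, the set $X$ serves $Q\cup\{o\}$ for every triple $Q$ from $P$.*

*(b) $d=3$, and $X$ serves every five members of $P$.*

The number five produces the exponent $5/4$. Euler's formula alone gives a vertex with at most five neighbours, which leads to sublists of size six and the weaker exponent $6/5$.

**Proposition 1.** *Let $(d,r)=(2,3)$ or $(3,5)$. Let $X$ be any set of $n$ vectors and $\rho$ any probability measure on $\mathbb R^d$. The probability that $X$ serves $K$ independent draws from $\rho$ is at most*
$$2\exp(-cK^r/n^{r-1}).$$

Conditioning on the users gives the same bound on $P(\mathcal B)$ in every population model. In all dimensions there is also the following barrier.

**Proposition 2.** *In every population model, $P(\mathcal B)$ is at most the probability that $n$ independent uniform labels contain each of $K$ labels at least $d$ times.*

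Proposition 1 produces an arm that is optimal for nobody. Knowing the item distribution does not remove the cost of such an arm.

**Lemma 5.** *In every population model, the following holds almost surely. If some $A_m$ is empty, then $R(T)=\Omega(\ln T)$ for every policy that is consistent merely on $(\operatorname{supp}\rho)^K$.*

## V. Constructions

**Dimension three: parallel segments.** Let $L=\lceil(K^5/\ln K)^{1/4}\rceil$. Draw $p$ uniformly from $\{1,\dots,L\}\times[0,1]$ and $u$ uniformly from $[-L,2L]\times[-1,2]$. Set
$$\beta=(p,|p|^2),\qquad x=(2u,-1).$$
A user prefers the arm whose $p$ is nearest to her $u$. The spacing between the segments prevents an arm's cell from becoming too narrow. A very small share therefore needs close competitors on the same segment, as well as competitors to the left and right.

**Proposition 3.** *There is a constant $C$ such that this model has $P(\mathcal B)\ge1/2$ for all large $K$ and all $n\ge CK^{5/4}\ln^{3/4}K$.*

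Consequently "five" cannot be replaced by "four" in Lemma 4(b), since that would give a lower bound of order $K^{4/3}$.

**Dimension four: unequal attention to two attributes.** Draw $p$, $u$ and $s$ independently and uniformly from $[0,1]^2$, $[-1,2]^2$ and $[0,\ln K]$. Set
$$\beta=(p_1,p_2,p_1^2,p_2^2),\qquad x=(2e^{2s}u_1,\ 2K^2e^{-2s}u_2,\ -e^{2s},\ -K^2e^{-2s}).$$
A user minimizes $|D_s(p-u)|$, where $D_s=\operatorname{diag}(e^s,Ke^{-s})$. An arm can attract users at any of $\ln K$ scales, and it is unlikely to be crowded at most of them.

**Proposition 4.** *This model has $P(\mathcal B)\to1$ for $n\ge10^5K\ln K$.*

**Dimension five and above: preferred great circles.** Draw $p$ and $u$ uniformly from $S^2$. In the five-dimensional space of traceless symmetric $3\times3$ matrices, set
$$\beta=pp^{\mathsf T}-I/3,\qquad x=I/3-uu^{\mathsf T}.$$
Then $x\cdot\beta=1/3-(u\cdot p)^2$, so a user prefers the arm closest to her great circle. For $d>5$, append zeros to $\beta$ and independent standard Gaussians to $x$. Each share is an average over all directions through $p$, and this averaging makes it concentrate.

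**Proposition 5.** *In this model, which does not depend on $K$, $P(\mathcal B)\to\exp(-e^{-\gamma}/(d-1)!)$ for $n$ as in (1).*

All three constructions satisfy Definition 1. The arm laws have no atoms, and the coordinates of $x$ are linearly independent analytic functions of the user's parameters.

## VI. The simulation model of Kang and Kumar

The experiment in [1] draws both kinds of features uniformly from the unit sphere.

**Theorem 6.** *Let $\nu=\rho$ be uniform on $S^{d-1}$, with $d\ge2$. For all large $K$ and all $n\ge K$,*
$$1-C\frac{K^{d+1}}{n^d}\ \le\ P(\mathcal B)\ \le\ 2\exp\Big(-c\frac{K^{d+1}}{n^d}\Big).$$
*The upper bound also holds for the probability that every $A_m$ is nonempty.*

The sphere thus needs $\Theta(K^{1+1/d})$ users, which is $\Theta(K^{6/5})$ in the dimension used in [1]. It has the optimal order for $d=2$ and is polynomially suboptimal for every $d\ge3$.

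## VII. Conclusions

With i.i.d. item features, the $K\ln K$ rule for bounded regret is unattainable in dimensions two and three, whatever the distribution and however users are recruited in advance. It is attainable from dimension four on, although the uniform distribution on the sphere never attains it.

We leave open the factor $\ln^{3/4}K$ for $d=3$ and the leading constant for $d=4$. Our constructions in those two dimensions depend on $K$. The results concern whether regret is bounded, and do not estimate the bound.

## VIII. Related works

The criterion in Lemma 1 comes from [2]–[4]. Later work extends such criteria to unknown representations [6] and to personalized alignment [7]. These criteria concern a given instance. The only earlier bound on the number of users that we know is the one in [1], a finite-sample relative of [5].

The hypothesis of Lemma 4(b) is a geometric version of Dushnik's suitable families of orders [8]. For unrestricted orders, $O(\ln\ln|P|)$ users suffice [9]. Our proof uses random sampling in the manner of Clarkson and Shor [10].

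A change of behaviour above dimension three is familiar for halfspace incidences [11] and for $\varepsilon$-nets [12]. Our four-dimensional model was suggested by the use of rectangles of many aspect ratios in [12]. Our five-dimensional model uses a spherical form of the lifting of points and lines to $\mathbb R^5$, for which [11, Remark 3.11] cites Erickson.

The exponent in Theorem 6 corresponds to the scale of the smallest circumradius in a Poisson–Voronoi tessellation, found by Calka and Chenavier [13]. Our bound on $P(\mathcal B)$ from above uses the same simplex-shaped cells. The bound from below must also control long, thin cells. The measure of a typical Voronoi cell is studied in [14].

## References

[1] E. H. Kang and P. R. Kumar, "Bounded (O(1)) regret recommendation learning via synthetic controls oracle," arXiv:2301.12571.

[2] B. Hao, T. Lattimore, and C. Szepesvári, "Adaptive exploration in linear contextual bandit," arXiv:1910.06996.

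[3] W. Wu, J. Yang, and C. Shen, "Stochastic linear contextual bandits with diverse contexts," arXiv:2003.02681.

[4] M. Papini, A. Tirinzoni, M. Restelli, A. Lazaric, and M. Pirotta, "Leveraging good representations in linear contextual bandits," arXiv:2104.03781.

[5] P. Erdős and A. Rényi, "On a classical problem of probability theory," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 6, 1961.

[6] A. Tirinzoni, M. Pirotta, and A. Lazaric, "On the complexity of representation learning in contextual linear bandits," arXiv:2212.09429.

[7] E. H. Kang, "Personalized alignment revisited: The necessity and sufficiency of user diversity," arXiv:2605.09119.

[8] B. Dushnik, "Concerning a certain set of arrangements," *Proc. Amer. Math. Soc.*, vol. 1, 1950.

[9] J. Spencer, "Minimal scrambling sets of simple orders," *Acta Math. Acad. Sci. Hungar.*, vol. 22, 1971.

[10] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, vol. 4, 1989.

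[11] T. M. Chan and S. Har-Peled, "On the number of incidences when avoiding an induced biclique in geometric settings," arXiv:2112.14829.

[12] J. Pach and G. Tardos, "Tight lower bounds for the size of epsilon-nets," *J. Amer. Math. Soc.*, vol. 26, 2013.

[13] P. Calka and N. Chenavier, "Extreme values for characteristic radii of a Poisson–Voronoi tessellation," arXiv:1304.0170.

[14] L. Devroye, L. Györfi, G. Lugosi, and H. Walk, "On the measure of Voronoi cells," arXiv:1512.04267.

## IX. Proofs

### Proof of Lemma 4

Suppose $|P|>C_0n$. The hypotheses force the points to be distinct, and we may discard the zero vector from $X$. Serving is defined by strict inequalities, so it survives small perturbations. We may therefore assume that the points are in general position and that each $x\in X$ takes distinct values on them.

We use the standard fact that if a linear function is strictly larger at a vertex of a polytope than at all adjacent vertices, that vertex is its unique maximizer.

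**(a)** Consider the polygon $\operatorname{conv}(P\cup\{o\})$. If $v\in P$ is not a vertex, the ray from $o$ through $v$ exits through some edge $ab$. Then $v\in\operatorname{conv}\{o,a,b\}$, contradicting the hypothesis. So every $v\in P$ is a vertex.

By hypothesis, some user prefers $v$ to both its neighbours, and hence to all other points. Different points require different users, so $|P|\le n$, a contradiction.

**(b)** No point lies in the convex hull of four others. By Carathéodory's theorem, $P$ is in convex position. For $Q\subseteq P$ with $|Q|\ge4$, the polytope $\operatorname{conv}Q$ is therefore simplicial, with $3|Q|-6$ edges and $2|Q|-4$ facets. Write $\deg_Qv$ for the number of edges at $v$, which equals the number of facets at $v$. Write $Q+v$ for $Q\cup\{v\}$.

Choose $B\subset P$ of size $b=4n$ containing every user's maximizer over $P$.

*Step 1: points outside $B$ have large degree.* We claim that
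$$\deg_Qv\ge5\quad\text{whenever }B\subseteq Q\subseteq P\text{ and }v\in Q\setminus B.\tag{3}$$
Otherwise $v$ and its neighbours lie in a set of five points. Some user then prefers $v$ to all its neighbours, and hence to every other point of $Q$. But her maximizer lies in $B$.

*Step 2: few points see the same small set of facets.* Fix $Q\supseteq B$. For $v\in P\setminus Q$, let $F_Q(v)$ be the set of facets of $\operatorname{conv}Q$ visible from $v$. Inserting $v$ deletes exactly these facets, and all new facets contain $v$. Counting facets gives
$$\deg_{Q+v}v=|F_Q(v)|+2.\tag{4}$$

Suppose $v\ne w$ and $F_Q(v)=F_Q(w)=F$. The facets of $Q+v+w$ that avoid both new points are exactly the facets of $Q$ outside $F$. Hence $|F|+4$ facets contain $v$ or $w$. At most two contain both, so
$$\deg_{Q+v+w}v+\deg_{Q+v+w}w\le|F|+6.\tag{5}$$
By (3), this is impossible when $|F|=3$. Thus, for every $Q\supseteq B$, no two points have the same visible set of size three.

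Now let $|F|=4$ and fix $v$ with $F_Q(v)=F$. By (3) and (5), any other $w$ with $F_Q(w)=F$ has degree exactly five in $Q+v+w$. By (4), it sees exactly three facets of $Q+v$. These are among the six facets at $v$, because the remaining facets of $Q+v$ are facets of $Q$ outside $F$. Applying the previous paragraph to $Q+v$ shows that there are at most $\binom63=20$ such points $w$.

*Step 3: few points have small insertion degree.* A visible set is connected in the facet adjacency graph. Indeed, under polarity it becomes the set of vertices of a polytope on one side of a plane. This graph is cubic and has fewer than $2|Q|$ nodes. It therefore has at most $(3\cdot4+3\cdot4\cdot5)\cdot2|Q|=144|Q|$ connected sets of size three or four. Each is the visible set of at most 21 points, so by (3) and (4),
$$\#\{v\in P\setminus Q:\ \deg_{Q+v}v\le6\}\le3024|Q|.\tag{6}$$

*Step 4: a random point often has small insertion degree.* Choose a uniform $6b$-subset $S$ of $P\setminus B$ and a uniform $v\in S$. Put $Q=(B\cup S)\setminus\{v\}$. The degrees in $B\cup S$ sum to less than $42b$, and $B$ contributes at least $3b$. Hence $E\deg_{Q+v}v<13/2$. Together with (3), this gives $P(\deg_{Q+v}v\le6)>1/4$.

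Given $Q$, the point $v$ is uniform on $P\setminus Q$. So (6) gives
$$\frac14<\frac{3024\cdot7b}{|P|-7b}.$$
Thus $|P|<84679\,b<C_0n$, a contradiction. ∎

### Proof of Proposition 1

Let $a_k$ be the probability that $X$ serves $k$ independent draws. This sequence is nonincreasing. If $n<K$ then $a_K=0$, so assume $n\ge K$.

Draw a point $o$ and $N=2C_0n$ further points independently from $\rho$. Call an $r$-tuple of the latter *bad* if $X$ does not serve it together with $o$. By Lemma 4, any collection of more than $C_0n$ of these points contains a bad tuple. Removing bad tuples greedily yields at least $N/(2r)$ disjoint ones.

Keep $o$, and keep each other point independently with probability $q=K/(2N)$. If the kept list is served, none of the disjoint bad tuples was kept entirely. This has probability at most $\exp(-Nq^r/(2r))$.

The kept list consists of $1+Z$ independent draws from $\rho$, where $Z\sim\operatorname{Bin}(N,q)$. Markov's inequality gives $P(1+Z\le K)\ge1/2$. Therefore
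$$a_K/2\le Ea_{1+Z}\le\exp(-Nq^r/(2r))=\exp(-cK^r/n^{r-1}).\qquad∎$$

### Proof of Proposition 2

We recall the classical argument that equal shares are best. The probability that all multinomial counts are at least $d$ is continuous in $(\omega_m)$. Among its maximizers, take one minimizing $\sum_m\omega_m^2$.

Suppose two shares differ, and condition on all other counts. The two remaining counts have a fixed sum $k$, and both reach $d$ with probability $P(d\le\operatorname{Bin}(k,q)\le k-d)$, where $q$ is the relative share of the first. This vanishes for $k<2d$. Otherwise its derivative in $q$ is
$$k\binom{k-1}{d-1}\big[q^{d-1}(1-q)^{k-d}-q^{k-d}(1-q)^{d-1}\big],$$
which has the sign of $1-2q$ on $(0,1)$. Averaging the two shares thus preserves maximality and lowers $\sum_m\omega_m^2$, a contradiction. Taking the expectation over the arms finishes the proof. ∎

### Proof of Lemma 5

Ties have probability zero, so for almost every $x_1$ the variable $x_1\cdot\beta$, with $\beta\sim\rho$, has no atoms. Almost surely, therefore, some $\tilde\beta\in\operatorname{supp}\rho$ satisfies $x_1\cdot\tilde\beta>\max_lx_1\cdot\beta_l$.

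Replace $\beta_m$ by $\tilde\beta$, and let $\tilde R$ be the regret in the new instance. In this proof, constants depend on the two instances. Since $A_m$ is empty, every pull of $m$ incurs regret in the original instance. The Kullback–Leibler divergence between the two laws of the history up to time $T$ is therefore at most $CR(T)$.

At each round, condition on the arrival of user 1 and apply the Bretagnolle–Huber inequality to the event that $m$ is pulled. Summing over rounds gives
$$R(T)+\tilde R(T)\ge cTe^{-CR(T)}.$$
The left side is at most $T^{o(1)}$ by consistency, so $R(T)=\Omega(\ln T)$. ∎

### Proof of Proposition 3

Condition on the position $p$ of arm 1. Let $g_+$ and $g_-$ be the horizontal distances to the nearest arms strictly to its right and left, set to $L$ when no such arm exists. Let $h_+$ and $h_-$ be the distances to the nearest arms above and below it on its own segment, set to 1 when no such arm exists. Put $g=\max g_\pm\in[1,L]$ and $h=\max h_\pm\le1$.

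Consider the open rectangle with a corner at $p$, width $g/4$ and height $h/2$, extending toward the larger gap in each coordinate. It lies in the user region, which has area $9L$.

A user in this rectangle prefers $p$ to every other arm on its segment. Her squared horizontal distance to an arm on another segment exceeds that to $p$ by at least $1/2$. Her squared vertical distance to $p$ is at most $1/4$, so she prefers $p$ to those arms too. Hence
$$\omega_1\ge gh/(72L).$$

For $k\ge1$ and $\delta>0$,
$$P(g\le k,\ h\le\delta,\ h<1)\le(Kk/L)^2(K\delta/L)^2.$$
For $k<L$, this holds because the event requires four distinct arms, two in regions of probability at most $k/L$ and two in regions of probability at most $\delta/L$. For $k\ge L$, the first factor is at least one and the last two arms suffice.

Splitting $g$ into dyadic ranges gives, for every $z>0$,
$$P(gh\le z,\ h<1)\le4(1+\log_2L)(K/L)^4z^2.$$
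Put $a=n/(144L)$. On $\{h=1\}$ we have $gh\ge1$. Integrating the last bound against $ae^{-az}\,dz$ and using (2),
$$P(\mathcal B^c)\le8K\,Ee^{-agh}\le8Ke^{-a}+C\frac{K^5\ln K}{L^4a^2}.$$
Take $n\ge144\lambda L\ln K$. Since $L^4\ge K^5/\ln K$, the right side is at most $8K^{1-\lambda}+C/\lambda^2$. A large constant $\lambda$ makes this less than $1/2$, and $L\ln K=O(K^{5/4}\ln^{3/4}K)$. ∎

### Proof of Proposition 4

Put $\ell=\ln K$ and $\eta=1/10$, and condition on the position $p$ of arm 1. Define the rectangles
$$R_s=\{q:\ \|D_s(q-p)\|_\infty\le\eta\}.$$
For $s\le t$, the intersection $R_s\cap R_t$ has area $4\eta^2e^{-(t-s)}/K$.

For each $q$, the set $J(q)=\{s\in[0,\ell]:q\in R_s\}$ is an interval. Its length $\tau(q)$ satisfies
$$e^{a\tau(q)}-1=a\int_{J(q)}ds+a^2\iint_{s<t,\ s,t\in J(q)}e^{a(t-s)}\,ds\,dt.$$
Take $a=3/4$ and average over a uniform $q\in[0,1]^2$:
$$Ee^{a\tau(q)}-1\le\frac{4\eta^2\ell}{K}\Big(a+\frac{a^2}{1-a}\Big)=\frac{0.12\,\ell}{K}.$$
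Let $Z$ be the sum of $\tau$ over the other arms. By independence and Markov's inequality,
$$P(Z\ge5\ell/3)\le e^{0.12\ell-1.25\ell}=K^{-1.13}.$$

Suppose $Z<5\ell/3$. Then for at least one sixth of the values $s\in[0,\ell]$, the rectangle $R_s$ contains at most one other arm. Fix such an $s$.

The ellipse $|D_s(u-p)|<\eta/2$ lies in $[-1,2]^2$ and has area $\pi\eta^2/(4K)$. Its users prefer $p$ to every arm outside $R_s$. If there is another arm $q\in R_s$, the half of the ellipse with $D_s(u-p)\cdot D_s(q-p)\le0$ also prefers $p$ to $q$. Therefore
$$\omega_1\ge\frac16\cdot\frac19\cdot\frac{\pi\eta^2}{8K}>\frac{7\cdot10^{-5}}K.$$
A union bound and (2) give $P(\mathcal B^c)\le K^{-0.13}+16K^{-2.5}$. ∎

### Proof of Proposition 5

Proposition 2 and Lemma 2 give the upper bound on $P(\mathcal B)$. We prove the lower bound.

Let $\sigma$ be the uniform probability measure on $S^2$. By rotation invariance, we may fix the position $p$ of arm 1. Up to sign, a user is $u=hp+\sqrt{1-h^2}\,e$, where $h$ is uniform on $[0,1]$ and $e$ is an independent uniform unit vector orthogonal to $p$.

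She prefers arm 1 exactly when no other arm lies in the band $\{q:|u\cdot q|\le h\}$, which has measure $h$. Every $q$ in this band satisfies $|e\cdot q|\le3h$. For $h\le1/2$ this follows from $\sqrt{1-h^2}\,|e\cdot q|\le2h$, and for $h>1/2$ it is trivial.

If $q$ makes angle $\theta$ with $p$, then
$$f_h(q):=P_e(|e\cdot q|\le3h)\le\min(1,3h/\sin\theta).$$
Integrating against the density $\frac12\sin\theta$ gives
$$\int f_h\,d\sigma\le5h,\qquad\int f_h^2\,d\sigma\le Ch^2\big(1+\ln(1/h)\big).\tag{7}$$

*Step 1: no share is very small.* Let $h_0=1/(K\ln^{2/3}K)$, and let $Z$ be the sum of $f_{h_0}$ over the other arms. Counting only users with $h\le h_0$ gives $\omega_1\ge h_0(1-Z)$. By (7),
$$EZ=o(1),\qquad\operatorname{Var}Z\le C/(K\ln^{1/3}K).$$
Chebyshev's inequality gives $P(\omega_1<h_0/2)=o(1/K)$. So all shares are at least $h_0/2$ with probability $1-o(1)$.

*Step 2: almost all shares are nearly $1/K$.* Take two independent users, with bands of measures $h$ and $\tilde h$. Let $z$ be the measure of the intersection of the bands, and let $H=\max(h,\tilde h)$. Then
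$$\operatorname{Var}\omega_1=E\Big[(1-h-\tilde h+z)^{K-1}-\big((1-h)(1-\tilde h)\big)^{K-1}\Big].$$
Both bases lie in $[0,1-H]$, and the first exceeds the second by at most $z$. Also $E[z\mid h,\tilde h]\le\int f_H^2\,d\sigma$. Since $H$ has density $2H$, (7) yields
$$\operatorname{Var}\omega_1\le CK\int_0^1H^3\big(1+\ln(1/H)\big)(1-H)^{K-2}\,dH\le\frac{C\ln K}{K^3}.$$

Put $\varepsilon=\ln^{-2}K$, and call an arm *exceptional* if its share is below $(1-\varepsilon)/K$. Since $E\omega_1=1/K$, Chebyshev's inequality bounds the expected number of exceptional arms by $C\ln^5K$. With probability $1-o(1)$ there are at most $\ln^6K$ of them.

*Step 3: sampling the users.* Condition on arms satisfying the conclusions of both steps. By (2), the probability that some exceptional arm has fewer than $d$ users is at most
$$2^d\ln^6K\,\exp\big(-\tfrac14\ln^{1/3}K\big)=o(1).$$

Independently for each user, assign each label with probability $(1-\varepsilon)/K$, and no label with probability $\varepsilon$. We can couple the label with the user so that any non-exceptional label is her optimal arm. The expected number of unlabelled users is $\varepsilon n=O(K/\ln K)$, so $n-o(K)$ users are labelled with probability $1-o(1)$. Lemma 2, applied to these labels, gives the required lower bound. ∎

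### Proof of Theorem 6

Put $D=d-1$. Given an arm $b$, write another arm as $b_i=\cos\theta_i\,b+\sin\theta_i\,e_i$, where $e_i\perp b$ is a unit vector. A user $tb+y$ with $y\perp b$ prefers $b$ to $b_i$ exactly when
$$y\cdot e_i<t\tan(\theta_i/2).\tag{8}$$

*Lower bound on $P(\mathcal B)$.* Take $b=\beta_1$, order the other arms by increasing angle, and put $r_i=\theta_i/\pi\le\tan(\theta_i/2)$. Choose an orthonormal basis $f_2,\dots,f_d$ of $b^\perp$ with $e_i\in\operatorname{span}(f_2,\dots,f_i)$ for $2\le i\le d$. Consider the box
$$\{y\in b^\perp:\ |y\cdot f_i|<r_i/\sqrt D\text{ for }2\le i\le d\}.$$
On this box, $|y|<r_d\le1$ and $|y\cdot e_i|<r_i$ for every $i\ge2$. On half of it, also $y\cdot e_1\le0$. By (8), users in the directions $b+y$ from that half prefer $b$ to all other arms. The Jacobian of $y\mapsto(b+y)/|b+y|$ is bounded below on the unit ball, so
$$\omega_1\ge c\,r_2\cdots r_d.$$

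For a single uniform arm, $(\theta/\pi)^D$ has bounded density. So the joint density of $z_i=r_i^D$, $1\le i\le d$, is at most $(CK)^d$. Substitute $z_i=t_iz_{i+1}$ for $1\le i\le D$, and put $W=\prod_{i=1}^Dt_i^{(i-1)/D}$. Then $r_2\cdots r_d=z_dW$, and the Jacobian is $(z_dW)^D$. Thus
$$Ee^{-n\omega_1/2}\le(CK)^d\int_{[0,1]^D}\int_0^\infty(zW)^De^{-cnzW}\,dz\,dt\le C\frac{K^d}{n^d}\int_{[0,1]^D}\frac{dt}W.$$
The last integral is finite because each exponent $(i-1)/D$ is less than one. Now apply (2) and sum over the arms.

*Upper bound on $P(\mathcal B)$.* Condition on the users. Let $\varepsilon=cn^{-1/D}$, with $c$ small enough that the sphere contains $2n$ disjoint caps of angular radius $4D\varepsilon$. At least $n$ of them contain no user.

In each of $n$ empty caps, mark the centre $q_0$. Also mark points $q_1,\dots,q_d$ at distance $\varepsilon$ from it, in the directions of the vertices of a regular simplex in the tangent space. Every unit tangent vector has inner product at least $1/D$ with one of these directions.

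Surround the marked points by balls of radius $\kappa\varepsilon$, where $\kappa>0$ depends only on $d$. For small enough $\kappa$ and $\varepsilon$, these balls are disjoint. Moreover, for any choice of points $b_0,\dots,b_d$ in them, the angles $\theta_i$ and directions $e_i$ seen from $b_0$ satisfy
$$\theta_i\le2\varepsilon,\qquad\max_i\,y\cdot e_i\ge|y|/(2D)\quad\text{for all }y\perp b_0.$$
By (8), a user at angle $\alpha$ from $b_0$ who prefers it to all of $b_1,\dots,b_d$ has $\cos\alpha>0$ and $\tan\alpha<2D\tan\varepsilon$. She would lie in the empty cap. So if all $d+1$ balls of one cap contain arms, some arm is optimal for nobody.

Now draw a Poisson number of arms, with mean $K/2$. Each ball has measure at least $c/n$ and $n\ge K$, so the balls are occupied independently, each with probability at least $cK/n$. The users therefore serve this catalogue with probability at most $\exp(-n(cK/n)^{d+1})$.

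The catalogue has at most $K$ arms with probability at least $1/2$. Monotonicity in the number of arms, as in the proof of Proposition 1, gives the stated bound. ∎
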